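\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HK}{\mathbb{H}_K}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ex}{\mathrm{E}}

\begin{document}

\title{Limits of Stable Bayesian Optimisation\\ via Objectives with No Stable Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we ask how much stability a Bayesian optimiser can be required to
deliver. A point is $(A,B)$-stable if input perturbations of size $B$ change
the objective by at most $A$. We consider real-valued objectives of norm at
most $G$ for the RBF kernel of unit length-scale, on the cube $[0,M]^n$ in
fixed dimension, with $B\le1/2$, and with $B\le M^{-3/2}$ if $n\le3$. The least
$A$ that guarantees a stable point is shown to have order $GB/\sqrt{M^nD}$.
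Here $D=M^2,\,M,\,M^{3/4+o(1)}$ for $n=1,2,3$, $D=\log\min\{M,1/B\}$ for
$n=4,5$, and $D=1$ for $n\ge6$. For large $M$ and small $B$ the extremal
examples also give a lower bound, valid for every acquisition function, on the
number of noisy evaluations needed to find a stable point. Finally, the same
construction shows that for $n\ge2$ a draw from the RBF prior has no critical
point in the cube with probability $e^{-\Theta(M^n)}$. This closes a
logarithmic gap recently left open by Hegde.
\end{abstract}

\section{Introduction}

When Bayesian optimisation is used to design a physical process, the
recommended settings can only be reproduced approximately. A recommendation is
therefore useful only if small errors in the settings have a small effect on
the yield. Shilton et al.\ \cite{Shi} formalise this as $(A,B)$-stability:
moving the input by at most $B$ must move the output by at most $A$. They
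approximate this condition by bounds on the first $p$ derivatives, and weight
the acquisition function by the probability that these bounds hold.

The tolerance $A$ is left to the experimenter, and for the RBF kernel their
analysis supplies an order $p$ for every $A>0$. However, no order, acquisition
function or budget can help if the objective has no stable point. Suppose that
it has norm at most $G$ and that the domain is an $n$-dimensional cube, $M$
length-scales wide. Averaging shows that a stable point exists if
$A\gg GBM^{-n/2}$. A single long ramp shows that there may be none if
$A\ll GBM^{-n/2-1}$. A better example must keep its slope large and its values
small. It must therefore oscillate, and do so without creating the flat points
that normally come with oscillation.

We do two things. First we locate the threshold between these two bounds, under
the assumptions of section \ref{sec:assume}. The answer is exact up to
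constants for $n\ne3$ and up to $M^{o(1)}$ for $n=3$, and the averaging bound
turns out to be sharp precisely when $n\ge6$. Then we apply the extremal
examples. They give a lower bound on the number of evaluations needed to find a
stable point, and they determine the order of the log-probability that an RBF
Gaussian process in dimension $n\ge2$ has no critical point in a large region.

\subsection{Notation}

The Euclidean norm is $|\cdot|$ and the maximum norm is $|\cdot|_\infty$. The
vector of all $q^{\rm th}$ partial derivatives of $f$ is $\nabla^{\otimes q}f$,
and ${\bf 1}=(1,\ldots,1)$. A \emph{unit cube} is a closed cube of side $1$
with integer corners. Throughout, $k=\lfloor n/2\rfloor$. The positive
constants $c,C$ may change from line to line. They depend only on $n$ and, if
$n=3$, on an arbitrary fixed $\varepsilon\in(0,1)$. We write $a\asymp b$ for
$cb\le a\le Cb$.

\section{Background}

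An optimiser with budget $T$ chooses points $x_1,\ldots,x_T$ in sequence,
observes $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, and
recommends a point. We allow any adaptive or randomised rule. This includes the
acquisition functions EISG and UCBSG of \cite{Shi}.

\subsection{The RBF Kernel and its Gaussian Process}

Let $K(x,x')=e^{-|x-x'|^2/2}$. Its reproducing kernel Hilbert space $\HK$
consists of the entire functions, real on $\R^n$, for which
\begin{equation}\label{eq:norm}
 \|f\|^2=\pi^{-n}\int_{\R^n}\int_{\R^n}|f(x+\mathrm iu)|^2e^{-2|u|^2}\,dx\,du
\end{equation}
is finite \cite{Ste}. By Plancherel's theorem, $\|f\|\le C\|f\|_{L_2}$ if the
Fourier transform of $f$ is supported in the unit ball.

A draw $f\sim\mathcal{GP}(0,K)$, also called the Bargmann--Fock field, may be
written as $e^{-|x|^2/2}\sum_\nu g_\nu x^\nu/\sqrt{\nu!}$. The sum is over
multi-indices and the $g_\nu$ are independent standard normal variables. We use
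three standard facts.
\begin{itemize}
 \item \emph{Correlation} \cite{Roy,Lat}. For finitely many closed symmetric
 convex sets of paths, $\Pr(f\in\bigcap_iS_i)\ge\prod_i\Pr(f\in S_i)$.
 \item \emph{Shift} \cite{Bog}. For symmetric $S$ and $h\in\HK$,
 $\Pr(f\in h+S)\ge e^{-\|h\|^2/2}\Pr(f\in S)$.
 \item \emph{Concentration} \cite{Bog}. If $N$ is a measurable seminorm with
 $N(h)\le\|h\|$ on $\HK$, then $\Pr(N(f)\ge\Ex N(f)+t)\le e^{-t^2/2}$.
\end{itemize}

\section{Problem Statement}

For a perturbation radius $B$ define
\[
 \omega(f,x)=\sup_{|x'-x|\le B}|f(x')-f(x)|,\qquad
 \omega_p(f,x)=\max_{1\le q\le p}\frac{B^q}{q!}|\nabla^{\otimes q}f(x)|.
\]
Following \cite{Shi}, $x$ is \emph{$(A,B)$-stable} if $\omega(f,x)\le A$, and
\emph{$\mu_{1:p}$-stable} if $\omega_p(f,x)\le\mu$. Stable optimisation
maximises $f$ over the stable points of a domain $\X$. The least tolerances at
which this problem is feasible for every objective of norm at most $G$ are
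\[
 A^*=\sup_{\|f\|\le G}\min_{x\in\X}\omega(f,x),\qquad
 \mu_p^*=\sup_{\|f\|\le G}\min_{x\in\X}\omega_p(f,x).
\]
We wish to find these thresholds, and the cost of finding a stable point on
either side of them.

\subsection{Assumptions}\label{sec:assume}

Our default assumptions are:
\begin{enumerate}
 \item $\X=[0,M]^n$, where $n$ is fixed and $M\ge2$ is an integer. We put
 $\X^+=[-1,M+1]^n$.
 \item $K$ is the RBF kernel, with distances measured in length-scales.
 \item $0<B\le1/2$. If $n\le3$ we also require $B\le M^{-3/2}$.
\end{enumerate}
We set $L=\min\{M,1/B\}$ and define $D^-$ and $D^+$ by table \ref{tab:D}.

In \cite{Shi} the objective is assumed to be bounded in norm, drawn from the
prior, and positive. A draw almost surely has infinite norm, so we treat the
first two models separately. We do not impose positivity. Stability is
unchanged by adding a constant, so $f$ may be read as the deviation of a
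positive objective from a constant prior mean. Requiring $f\ge0$ itself changes
the answer, as noted after theorem \ref{th:main}.

\begin{table}[ht]
\centering
\begin{tabular}{|l||c|c|c|c|c|}
\hline
 $n$ & $1$ & $2$ & $3$ & $4,5$ & $\ge6$\\
\hline\hline
 $D^-$ & $M^2$ & $M$ & $(M/\log M)^{3/4}$ & $\log L$ & $1$\\
\hline
 $D^+$ & $M^2$ & $M$ & $M^{3/4+\varepsilon}$ & $\log L$ & $1$\\
\hline
\end{tabular}
\caption{Lower and upper bounds, up to constants, on the squared norm per unit
volume needed to make every point of $\X$ unstable at tolerance $A=B$.}
\label{tab:D}
\end{table}

\subsection{Related Work}

Earlier treatments of input perturbations \cite{Nog,Ngu} alter the acquisition
function without imposing a constraint. Adversarially robust optimisation
\cite{Bgn} maximises the worst value in a ball. Feasibility is not an issue in
either setting, and we know of no earlier determination of $A^*$. The lower
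bounds of \cite{Sca,Bgn,Cai} hide a small feature and apply a change of
measure. We reuse that argument, but the feature must now be hidden in a
background that is unstable everywhere.

The closest result is due to Hegde \cite{Heg}. He shows that for $n\ge2$ the
probability $p_M$ that the Bargmann--Fock field has no critical point in a ball
of large radius $M$ satisfies
\begin{equation}\label{eq:hegde}
 cM^n\le-\log p_M\le CM^n(\log M)^{1+n/2},
\end{equation}
and asks whether a logarithmic correction occurs in the plane. We follow his
use of shifts, small-ball events and concentration. The new ingredient is the
shift. His are built from one or two waves, whereas ours uses all scales from
$1$ to $M$.

Our construction is similar in spirit to the short spanning forests of Bramson,
Zeitouni and Zerner \cite{Bra}, in which larger structures take priority over
smaller ones. Deforming linked sets by a gradient flow is classical in critical
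point theory \cite{Rab}. Bounding topological complexity through Taylor
polynomials and B\'ezout's theorem follows Yomdin \cite{Yom}; see also
\cite{Buh}.

\section{Feasibility - Guarantees and Examples}

In this section we first show that a function of small norm must have a stable
point. We then construct functions of nearly the least possible norm that have
none, and combine the two results.

\subsection{Existence of Stable Points}

Both $\omega$ and $\omega_p$ are bounded by
$\Sigma(f,x)=\sum_{q\ge1}\frac{B^q}{q!}|\nabla^{\otimes q}f(x)|$, so it
suffices to find a point where $\Sigma$ is small.

\begin{theorem}\label{th:exist}
Under the default assumptions, if $\|f\|\le G$ then some $x\in\X$ satisfies
$\Sigma(f,x)\le CGB/\sqrt{M^nD^-}$.
\end{theorem}
\begin{proof}
See appendix \ref{app:exist}. In outline, suppose that $|\nabla f|>1$ and that
$n=2k$. Take two crossing $k$-dimensional squares of side about $\tau$ on which
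$|f|<\tau$, and flow one uphill and the other downhill. Then $f$ becomes
positive on one and negative on the other while they still cross, which is
impossible. So $|f|$ must reach $\tau$ in a fraction $c\tau^{-k}$ of the unit
cubes. This forces a squared norm of order $\int\tau^{1-k}d\tau$ per unit
volume, and the integral converges exactly when $n\ge6$. In odd dimensions the
squares are replaced by linked spheres, which are counted using Morse theory.
\end{proof}

\subsection{Objectives with No Stable Point}

\begin{theorem}\label{th:example}
Under the default assumptions there is $f_0\in\HK$ with
\[
 \|f_0\|^2\le CM^nD^+,\qquad
 \omega(f_0,x)\ge B\ \text{ and }\ \omega_2(f_0,x)\ge B\quad\forall x\in\X.
\]
Moreover, if $M\ge C$ there is a set $Z\subseteq\X$ of volume at least $cM^n$
such that $|\nabla f_0|+|\nabla^{\otimes2}f_0|\le C$ within distance $1$ of
$Z$.
\end{theorem}
\begin{proof}
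See appendices \ref{app:con} and \ref{app:example}. In outline, we start from a
sum of one-dimensional oscillations, which has a lattice of critical points.
These are cancelled scale by scale, by raising or lowering the function by
about $3^j$ on thin sheets spaced about $3^j$ apart. A majority vote among the
coordinates decides whether to raise or to lower. As a result the sheets have
codimension at least $k$, and scale $j$ costs $3^{(2-k)j}$ per unit volume. For
$n=3$ it is cheaper to stop at scale $M^{3/4}$ and remove each remaining
critical point along its own path to the boundary.
\end{proof}

\subsection{The Threshold}

\begin{theorem}\label{th:main}
Under the default assumptions, for every $p\ge2$,
\[
 \frac{c\,GB}{\sqrt{M^nD^+}}\ \le\ A^*,\ \mu_p^*\ \le\
 \frac{C\,GB}{\sqrt{M^nD^-}}.
\]
\end{theorem}
\begin{proof}
The upper bound is theorem \ref{th:exist}. For the lower bound take
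$Gf_0/\|f_0\|$ and use $\omega_p\ge\omega_2$.
\end{proof}

Note that:
\begin{itemize}
 \item The constants do not depend on $p$. Testing derivatives beyond the
 Hessian thus leaves these bounds unchanged, in line with the observation in
 \cite{Shi} that two orders usually suffice.
 \item Theorem \ref{th:example} also holds for any Mat\'ern kernel, with
 constants depending on the kernel. Indeed its spectral density dominates a
 multiple of the Gaussian one, so its norm is at most a constant times ours.
 \item If $f\ge0$ on $\X$ is required and $B\le M^{-n/2-1}$, then the ramp is
 extremal in every dimension, and the threshold has order $GBM^{-n/2-1}$
 (appendix \ref{app:ramp}).
\end{itemize}

\section{Consequences for Stable Bayesian Optimisation}

\subsection{The Number of Evaluations}

A stable optimiser must at least return a stable point. Say that an algorithm
\emph{succeeds} if it returns an $(A,B)$-stable point of $\X$ with probability
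at least $2/3$ whenever $\|f\|\le G$ and $\X$ contains an $(A/2,B)$-stable
point. It may evaluate $f$ anywhere in $\R^n$.

\begin{theorem}\label{th:search}
Under the default assumptions:
\begin{enumerate}
 \item[(a)] If $M\ge C$, $B\le c$ and $A\le cGB/\sqrt{M^nD^+}$, then every
 successful algorithm has $T\ge c\sigma^2M^nB^2/A^2$.
 \item[(b)] For every $A$, a non-adaptive design succeeds with
 $T\le CM^n(1+\sigma^2B^2/A^2)\log^C(M+GB/A)$.
 \item[(c)] If $A\ge CGBM^{-n/2}$, a uniformly random point succeeds, with
 $T=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a) we flatten $f_0$ at one unknown location. See appendix \ref{app:cons}.
\end{proof}

Thus in the range of (a), if $\sigma\ge A/B$, no acquisition function beats
exhaustive search by more than logarithmic factors in the worst case. For
$n\ge6$ the ranges of (a) and (c) are separated only by a constant factor in
$A$. Across that factor the problem changes from needing exhaustive search to
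needing no evaluations.

\subsection{Draws from the Prior}

In \cite{Shi} the gradient bound serves to exclude unstable maxima on the
boundary of $\X$. The extreme case is a draw with no critical point at all. We
find the probability of this event, and of the event that the stable problem is
infeasible.

\begin{theorem}\label{th:prior}
Let $f\sim\mathcal{GP}(0,K)$.
\begin{enumerate}
 \item[(a)] If $n\ge2$ and $M\ge C$, then
 $-\log\Pr(\nabla f\ne0\text{ on }\X)\asymp M^n$.
 \item[(b)] Under the default assumptions, if $A\ge CB$, then
 \[
  c\frac{A^2}{B^2}M^nD^-\le
  -\log\Pr(\X\text{ has no $(A,B)$-stable point})
  \le C\frac{A^2}{B^2}M^nD^+.
 \]
\end{enumerate}
\end{theorem}
\begin{proof}
For (a) we use a damped version of the construction, whose slope is small only
on a sparse set. See appendix \ref{app:cons}.
\end{proof}

Comparing balls with cubes, part (a) removes the logarithm from
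(\ref{eq:hegde}) in every dimension $n\ge2$.

\section{Conclusions}

For the RBF kernel we have found the order of the least tolerance that any
stable optimiser can guarantee, under the assumptions of section
\ref{sec:assume}. The threshold is governed by a topological obstruction whose
cost becomes bounded in dimension six. The same examples give a lower bound on
the number of evaluations and the order of the critical point hole probability
on the logarithmic scale. We have not removed the factor $M^{o(1)}$ in
dimension three or treated $B>M^{-3/2}$ for $n\le3$, and we have not tracked
the dependence of the constants on $n$.

\appendix

\section{Proof of Theorem \ref{th:exist}}\label{app:exist}

\subsection{Preliminary Results}

Let $f$ be entire and real on $\R^n$. For a unit cube $Q$ let $W_Q$ be the
supremum of $|f|$ over the points of $\mathbb C^n$ within distance $2n^2$ of
$Q$. The sub-mean value inequality and (\ref{eq:norm}) give
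\begin{equation}\label{eq:W}
 \textstyle\sum_QW_Q^2\le C\|f\|^2.
\end{equation}
For $x\in Q$, Cauchy's estimate on the polydisc of radius $2n^{3/2}$ gives
$\frac1{q!}|\nabla^{\otimes q}f(x)|\le(2n)^{-q}W_Q$. Hence
\begin{equation}\label{eq:Sigma}
 \Sigma(f,x)\le BW_Q,\qquad \Sigma(f,x)\le B|\nabla f(x)|+B^2W_Q.
\end{equation}
By (\ref{eq:W}), theorem \ref{th:exist} follows from the implication
\begin{equation}\label{eq:goal}
 \Sigma(f,\cdot)>A\text{ on }\X\quad\Longrightarrow\quad
 \textstyle\sum_{Q\subseteq\X}W_Q^2\ge c(A/B)^2M^nD^-.
\end{equation}

Assume the left-hand side, and scale $f$ so that $A=2B$. Let $\En$ be the mean
of $W_Q^2$ over $Q\subseteq\X$. We must show that $\En\ge cD^-$. Call $Q$
\emph{sharp} if $W_Q>1/B$. By (\ref{eq:Sigma}), $|\nabla f|>1$ on every cube of
$\X$ that is not sharp, and $W_Q>2$ on every cube of $\X$. The latter settles
the case $n\ge6$ and the case of bounded $L$.

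Some subcube of side $8\lfloor L/8\rfloor$ has mean at most $2^n\En$. Passing
to it, we may assume that $M\asymp L$ is a large multiple of $8$ and that
$B\le1/M$. Assumption 3 is preserved. We may also assume $\En\le M^2$. Let
$\theta(\tau)$ be the fraction of cubes with $W_Q\ge\tau$. Then
$\theta(\tau)\le\En/\tau^2$, and the fraction of sharp cubes is at most
$B^2\En$.

\begin{lemma}\label{lem:link}
Let $n\ge2$. Put $\lambda=B^2$ for even $n$, and
$\lambda=(B^2+M^{-3})\log^nM$ for odd $n$. Then
\[
 \tau^k\theta(\tau)+\tau^n\lambda\En\ge c\qquad\text{for }1\le\tau\le cM.
\]
\end{lemma}
\begin{proof}
For even $n$ let $S_+=[-7,7]^k\times\{0\}$ and $S_-=\{0\}\times[-7,7]^k$. For
odd $n$ let $S_\pm$ be two round $k$-spheres with linking number $1$, at
distance more than $6$ from each other. Fix $C_0$ so that both sets lie within
distance $C_0-3$ of the origin, and suppose $C_0\tau\le M/8$.

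Call $z\in[3M/8,5M/8]^n$ \emph{good} if the closed ball of radius $C_0\tau$
about $z$ meets no sharp cube, and $|f|<\tau$ on $z+\tau S_\pm$. The set of $z$
for which $z+\tau S_\pm$ meets a given unit cube has volume at most $C\tau^k$.
So the proportion of $z$ that are not good is at most
$C(\tau^k\theta(\tau)+\tau^nB^2\En)$. If this exceeds $1/2$ we are done, so
assume that it does not.

Let $\phi_t$ be the flow of $\nabla f/|\nabla f|^2$. In the ball about a good
$z$ it changes $f$ by $t$ and moves points by at most $|t|$. Thus $f>2$ on
$\phi_{3\tau}(z+\tau S_+)$ and $f<-2$ on $\phi_{-3\tau}(z+\tau S_-)$.

\emph{Even $n$.} The map
$(u,v)\mapsto\phi_{3\tau}(z+(u,0))-\phi_{-3\tau}(z-(0,v))$ is within $6\tau$ of
the identity on $[-7\tau,7\tau]^n$. By Brouwer's theorem it has a zero. So the
two images meet, which is a contradiction.

\emph{Odd $n$: linked cycles.} Choose $N\ge c(M/\tau)^n$ good points with
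disjoint balls. Each pair of spheres stays disjoint during the flow. We obtain
$k$-cycles $\gamma_i^+\subset\{f>2\}$ and $\gamma_i^-\subset\{f<-2\}$ in
$[M/4,3M/4]^n$ such that $\gamma_i^+$ and $\gamma_j^-$ have linking number
$\delta_{ij}$. We bound $N$ by counting the critical points of a modification
of $f$.

Write $r_i=|x_i-M/2|$. Choose an integer $\rho\in[3M/8,M/2)$ such that the
cubes of the shell $\{\rho\le\max_ir_i\le\rho+1\}$ satisfy
$\sum W_Q^2\le8M^{n-1}\En$. On $\Omega=\{\max_ir_i\le\rho+1\}$ put
\[
 \psi(x)=\sum_i\Big(\frac{(r_i-M/4)_+^3}{nM^2}+M^{n+2}(r_i-\rho)_+^3\Big),
 \qquad g_a(x)=f(x)+\psi(x)-a\cdot x,
\]
where $|a|\le\kappa:=1/(4nM)$, so that $|a\cdot x|\le1/4$. The function $\psi$
is $C^2$ and is a cubic polynomial on each unit cube. It vanishes on the
cycles, has gradient at most $1/4$ where $\max_ir_i\le\rho$, and is at least
$M/(512n)$ on the shell. Also $g_a>0$ on $\partial\Omega$, since
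$W_Q\le M^{n/2+1}$.

A critical point of $g_a$ with $g_a\le0$ therefore lies in a sharp cube, or in
a shell cube with $W_Q\ge cM$. There are at most $CM^n(B^2+M^{-3})\En$ such
cubes.

\emph{Odd $n$: counting.} Let $a$ be uniform in the ball of radius $\kappa$. By
Sard's theorem all critical points of $g_a$ are almost surely non-degenerate.
By the area formula their expected number in a unit cube $Q\subseteq\Omega$ is
\[
 C\kappa^{-n}\int_{Q\cap\{|\nabla g_0|\le\kappa\}}|\det\nabla^2g_0|.
\]
Let $P$ be $\psi$ plus the Taylor polynomial of $f$ of degree $q$ at the centre
of $Q$. Then $\|g_0-P\|_{C^2(Q)}\le C2^{-q}W_Q$ and
$\|g_0\|_{C^2(Q)}\le M^C$. So for some $q\le C\log M$ the two gradients differ
by at most $\kappa$, and the two Hessian determinants by at most $\kappa^n$.
The integral is then at most
\[
 \kappa^n+\int_{\{|\nabla P|\le2\kappa\}}|\det\nabla^2P|\le Cq^n\kappa^n.
\]
The last step uses the area formula and B\'ezout's bound of $q^n$ on the number
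of non-degenerate solutions of $\nabla P=b$. Hence for some $a$ the function
$g_a$ has at most $CM^n\lambda\En$ critical points with $g_a\le0$, all of them
non-degenerate.

Take a regular value $t\in(-1,0)$ and put $Y=\{x\in\Omega:g_a(x)\le t\}$. This
compact set lies in the interior of $\Omega$, contains every $\gamma_j^-$ and
misses every $\gamma_i^+$. The linking numbers show that the $\gamma_j^-$ are
independent in $H_k(Y)$. The weak Morse inequality \cite{Mil} states that the
rank of $H_k(Y)$ is at most the number of critical points in $Y$; it extends to
$C^2$ functions by smoothing. Thus $c(M/\tau)^n\le CM^n\lambda\En$, as
required.
\end{proof}

\subsection{Main Proof}

For $n=1$, a sharp cube gives $\En\ge B^{-2}/M\ge M^2$. If there is none then
$|f'|>1$, so $|f|\ge M/4$ on half of $\X$ and $\En\ge cM^2$.

For $n=2$ take $\tau=cM$ in lemma \ref{lem:link}, and for $n=3$ take
$\tau=(M/\log M)^{3/4}$. Since $B^2\le M^{-3}$, in each case both terms are at
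most $C\En/\tau$. Hence $\En\ge c\tau$.

For $n=4,5$ we may assume $\En\le M$. For $\tau\le M^{1/6}$ the second term is
then at most $2M^{-1/6}\log^5M$, so $\theta(\tau)\ge c\tau^{-2}$. Hence
$\En=\int_0^\infty2\tau\theta(\tau)\,d\tau\ge c\log M$. This proves
(\ref{eq:goal}).\hfill$\square$

\section{The Multi-Scale Construction}\label{app:con}

Let $n\ge2$. The construction depends on an integer $J\ge1$, an exponent
$\alpha\in\{1,1/4\}$ and a large constant $R$. The value $\alpha=1/4$ is needed
only for theorem \ref{th:prior}(a). We write $\eta$ for quantities that tend to
$0$ as $R\to\infty$, uniformly in $J$ and $x$. In this appendix constants are
independent of $R$ unless written $C_R$.

\subsection{Definitions}

\paragraph{Knots.}
The \emph{level} $v(m)$ of an integer $m$ is the largest $j\le J$ with
$3^j\mid m$. Put $w_j=R3^{\alpha j/n}$. Tile $\R$ by consecutive intervals
$I_m$ of half-length $w_{v(m)}$ and midpoint $t_m$, with $t_0=0$. The
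\emph{knot} $t_m$ is a \emph{peak} if $m$ is even and a \emph{trough} if $m$ is
odd.

Knots of level at least $j$ alternate between peaks and troughs. The gap
between two consecutive intervals of level at least $j$ always has the same
length $\ell_j\le CR3^j$. Knots of level $J$ are equally spaced, at a distance
$d\in[2R3^J,CR3^J]$.

A \emph{cell} is a product $\prod_iI_{m_i}$. For $x$ in this cell put
\[
 y_i=x_i-t_{m_i},\qquad\varsigma_i=(-1)^{m_i+1}\operatorname{sgn}y_i
 \quad(\operatorname{sgn}0=1).
\]
Thus $\varsigma_i$ points towards a peak and away from a trough. A
\emph{vertex} is a point whose coordinates are all knots of level $J$. Its
\emph{core} is the cube $|y|_\infty\le1$ around it.

\paragraph{Profiles.}
Put $a_j=3^{(\alpha-1)j}$. On each $I_m$ with $v(m)\ge j$ let
\[
 \zeta_j(t)=(-1)^m\big(\operatorname{dist}(t,\partial I_m)+a_j\ell_j/2\big).
\]
Extend $\zeta_j$ linearly across the gaps, where its slope is $\pm a_j$. Then
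$|\zeta_j'|\le1$ and $|\zeta_j-\zeta_0|\le CR3^{\alpha j}$. Let
$b_j=\zeta_j*\varphi$, where $\varphi$ is the $\mathcal N(0,4)$ density. For
large $R$:
\begin{align}
 \varsigma_ib_j'(x_i)&\ge c\min\{|y_i|,1\}-\eta&&\text{if }v(m_i)\ge j,
 \label{eq:b1}\\
 \varsigma_ib_j'(x_i)&\ge-\eta3^{-v(m_i)}&&\text{if }v(m_i)\ge j,\ |y_i|\le2,
 \label{eq:b2}\\
 |b_j'(x_i)|&\ge a_j/2&&\text{if }v(m_i)<j.\label{eq:b3}
\end{align}
To see the first two, put $w=w_{v(m_i)}$. The interval $I_{m_i}$ contributes
\[
 \int_0^w\big(\varphi(|y_i|-u)-\varphi(|y_i|+u)\big)\,du\ge c\min\{|y_i|,1\}.
\]
Outside it, contributions of the wrong sign come from distance at least $R$,
and from distance at least $w$ if $|y_i|\le2$. For the third, $\zeta_j'$ has
one sign and modulus at least $a_j$ within distance $w_j$ of $x_i$.

For $1\le r\le n(J+1)$ put $j_i(r)=\min\{J,\lceil(r-i)/n\rceil\}$ and
$h_r=C_1R3^{\alpha r/n}$. Define
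\[
 U_0(x)=\sum_ib_0(x_i),\qquad U_{\pm r}(x)=\pm h_r+\sum_ib_{j_i(r)}(x_i).
\]
Then $|\nabla U_s|\le\sqrt n$. If $C_1$ is large enough,
\begin{equation}\label{eq:order}
 ch_r\le U_s-U_{s'}\le3h_r\qquad\text{whenever }s>s',\ r=\max\{|s|,|s'|\}.
\end{equation}

\paragraph{Voting.}
On axis $i\in\{1,\ldots,n\}$ give the knot $t_m$ the \emph{rank} $nv(m)+i$. A
\emph{ballot} $\xi$ selects at most one knot on each axis, so its ranks are
distinct. Read its knots in decreasing order of rank, and stop as soon as $k$
peaks or $n-k$ troughs have been read. Let $r$ be the last rank read. The
\emph{outcome} $s(\xi)$ is $r$ in the first case, $-r$ in the second, and $0$
if neither occurs. Three properties are immediate.
\begin{enumerate}
 \item[(V1)] Adding a peak cannot decrease $s$, and adding a trough cannot
 increase it.
 \item[(V2)] Deleting the knot of least rank $r$ either leaves $s$ unchanged or
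 changes it from $\pm r$ to $0$.
 \item[(V3)] A ballot of $n$ knots is decided before its last knot is read.
\end{enumerate}
Let $\beta(y)=e^{-y^2/8}$, and regard a ballot as a set of pairs (axis, knot).
The function we need is
\begin{equation}\label{eq:F}
 F(x)=\sum_\xi\Delta_\xi(x)\prod_{(i,t)\in\xi}\beta(x_i-t),\qquad
 \Delta_\xi=\sum_{\xi'\subseteq\xi}(-1)^{|\xi\setminus\xi'|}U_{s(\xi')}.
\end{equation}

\subsection{Properties}

\begin{lemma}\label{lem:F}
For $R$ large enough, $F$ is entire and has the following properties.
\begin{enumerate}
 \item[(a)] $|F(x+\mathrm iu)|\le C_Re^{|u|^2/4}\Phi(x)$, where $\Phi$ is
 $2d$-periodic in each variable, is at most $C_R3^J$, and has mean square at
 most $C_R\sum_{j=0}^J3^{(2\alpha-k)j}$.
 \item[(b)] $|\nabla F|+|\nabla^{\otimes2}F|\le C_R$ on cells whose knots all
 have level $0$.
 \item[(c)] Outside the cores, $|\nabla F|\ge ca_v$, where $v=\max_iv(m_i)$.
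 \item[(d)] If $v(m_i)=J$ then
 $\varsigma_i\partial_iF\ge c\min\{|y_i|,1\}-\eta$.
 \item[(e)] Each vertex has an axis $i$ such that
 $\varsigma_i\partial_iF\ge c3^J|y_i|-\eta$ whenever $|y|_\infty\le2$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Size.} We have $\Delta_\emptyset=U_0$, and $\Delta_\xi=0$ if $0<|\xi|<k$.
Let $\xi\ne\emptyset$ have least rank $r$ and least level $j$. By (V2),
$\Delta_\xi$ is a signed sum of at most $2^{n-1}$ functions $U_{\pm r}-U_0$.
Since $|\varphi(t+\mathrm iu)|=\varphi(t)e^{u^2/8}$, it follows that
\begin{equation}\label{eq:Delta}
 |\Delta_\xi(x+\mathrm iu)|\le CR3^{\alpha j}e^{|u|^2/8}.
\end{equation}
Put $P_j(t)=\sum_{v(m)\ge j}\beta(t-t_m)$. This is bounded by $C$ and has mean
at most $C3^{-j}$. The bound in (a) holds with
\[
 \Phi(x)=\sum_i(|\zeta_0|*\varphi)(x_i)
 +\sum_{j=0}^J3^{\alpha j}\sum_{|I|=k}\prod_{i\in I}P_j(x_i),
\]
where $I$ ranges over sets of axes. The second sum has mean square at most
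$C\sum_{j\le j'}3^{\alpha(j+j')-kj'}\le C\sum_j3^{(2\alpha-k)j}$. The first has
mean square at most $C\sum_j3^{-j}w_j^3=C_R\sum_j3^{(3\alpha/n-1)j}$. This is
bounded unless $\alpha=1$ and $n\le3$, and in that case it is at most $C_R3^J$.
This proves (a).

\emph{Localisation.} Fix a cell. Call its $n$ knots \emph{native} and all other
knots \emph{foreign}. Let $F^\circ$ be the sum of the terms of (\ref{eq:F})
with only native knots. By M\"obius inversion,
\[
 F^\circ(x)=\Ex\,U_{s(\xi)}(x),
\]
where the random ballot $\xi$ contains the native knot on axis $i$ with
probability $\beta(y_i)$, independently for each $i$.

Consider a foreign knot of level $v$ on axis $i$. Its distance $\varrho$ from
$x_i$ is at least $w_v$, so $R3^{\alpha v}\le\varrho^n$. By (\ref{eq:Delta}),
the terms containing it have $C^2$ norms at $x$ totalling at most
$C\varrho^{n+2}e^{-\varrho^2/8}$. Summing over foreign knots gives
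\begin{equation}\label{eq:err1}
 \|F-F^\circ\|_{C^2(\text{cell})}\le\eta.
\end{equation}
Part (b) follows from (\ref{eq:Delta}) and (\ref{eq:err1}).

\emph{Monotonicity.} Let $s^*=\pm r^*$ be the outcome of the full native
ballot. Let $j$ be the level of its deciding knot, and put $h=h_{r^*}$. Let $V$
be the set of axes of the $k$ peaks or $n-k$ troughs that win the vote. The
voting rule gives:
\begin{enumerate}
 \item[(V4)] Suppose that all knots of rank at least $r^*$ in a ballot are
 native. If the ballot contains all the winning knots, its outcome is $s^*$.
 Otherwise its outcome has modulus less than $r^*$.
\end{enumerate}
Differentiating $F^\circ$ gives
\[
 \varsigma_i\partial_iF^\circ=\Ex\,\varsigma_i\partial_iU_{s(\xi)}
 +\varsigma_i\beta'(y_i)\big(\Ex[U_{s(\xi)}\mid i\text{ selected}]
 -\Ex[U_{s(\xi)}\mid i\text{ not selected}]\big).
\]
The last term is non-negative, by (V1) and (\ref{eq:order}). If $i\in V$ or
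$v(m_i)=J$, then $v(m_i)\ge j_i(r)$ for all $r\le r^*$. For such $i$,
(\ref{eq:b1}) and (\ref{eq:err1}) give
\begin{equation}\label{eq:mono}
 \varsigma_i\partial_iF\ge c\min\{|y_i|,1\}-\eta.
\end{equation}
This proves (d). It proves (c) if all the native knots have level $J$, and also
if $\delta:=\max_{i\in V}|y_i|\ge1$.

\emph{Near a sheet.} Suppose that $\delta\le2$ and $i\in V$. With probability
at least $c$ all the other winners are selected, and then selecting $i$ changes
$U_{s(\xi)}$ by at least $ch$. Together with (\ref{eq:b2}) this gives
\begin{equation}\label{eq:across}
 \varsigma_i\partial_iF^\circ\ge ch|y_i|-\eta3^{-j}.
\end{equation}
Part (e) follows from (\ref{eq:across}) and (\ref{eq:err1}).

For (c) we need a finer error bound, valid for $\delta\le2$:
\begin{equation}\label{eq:err2}
 |\nabla(F-F^\circ)|\le\eta(h\delta+3^{-j}).
\end{equation}
Group the terms of $F-F^\circ$ by their foreign part $\xi_1\ne\emptyset$.
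Suppose first that $\xi_1$ has a knot of rank at least $r^*$, or a knot on an
axis in $V$. That knot is at distance at least $w_j$, so all such groups
together contribute at most $\eta3^{-j}$. Each remaining group equals
\[
 \prod_{(i,t)\in\xi_1}\beta(x_i-t)\cdot
 \Ex\sum_{\xi_2\subseteq\xi_1}(-1)^{|\xi_1\setminus\xi_2|}
 U_{s(\xi_0\cup\xi_2)},
\]
where $\xi_0$ is the random native ballot on the axes not used by $\xi_1$. By
(V4) the inner sum vanishes when $\xi_0$ contains all the winners. Otherwise
the sum and its gradient are $O(h)$. The probability of each such $\xi_0$ has a
factor $1-\beta(y_i)$ with $i\in V$, so it and its gradient are $O(\delta)$.
The foreign factors and their gradients sum to at most $\eta$. This proves
(\ref{eq:err2}).

Finally suppose that $\delta\le1$ and that some native knot has level below
$J$. Let $l$ be the axis of least rank. Then $v(m_l)<J$, and by (V3) this rank
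is below $r^*$. Hence $v(m_l)<j_l(r^*)\le j+1$, and (\ref{eq:b3}) gives
$|\partial_lU_{s^*}|\ge a_j/6$. Only ballots missing a winner contribute to
$F^\circ-U_{s^*}$, so its gradient is $O(h\delta)$. Combining this with
(\ref{eq:across}) and (\ref{eq:err2}),
\[
 |\nabla F|\ge\max\{ch\delta,\ a_j/6-Ch\delta\}-\eta3^{-j}\ge ca_j\ge ca_v,
\]
because $a_j\ge3^{-j}$. This completes the proof of (c).
\end{proof}

From now on $R\ge1000$ is fixed, so large that $\eta$ is negligible beside the
constants $c$ above. It is absorbed into $c$ and $C$.

\section{Proof of Theorem \ref{th:example}}\label{app:example}

It suffices to obtain $\omega,\omega_2\ge cB$ and then rescale. Both bounds
hold at $x$ if $|\nabla f_0|\ge c$ within distance $B$ of $x$. For $\omega$,
follow the gradient for arc length $B$.

\subsection{The Ramp}\label{app:ramp}

The function $M\exp(-|x+2M{\bf 1}|^2/(2M^2))$ has gradient at least $c$ on
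$\X^+$, and bounded first and second derivatives. By (\ref{eq:norm}) its
squared norm is at most $CM^{n+2}$. This proves the theorem for $n=1$, with
$Z=\X$, and for bounded $M$ in every dimension.

The ramp is positive, so it also gives the lower bound in the note on $f\ge0$.
For the upper bound there, define $\En$ and sharp cubes as in appendix
\ref{app:exist}. If $B\le M^{-n/2-1}$, one sharp cube gives $\En\ge M^2$. If
there is none, flowing downhill shows that $f\ge M/4$ on $[M/4,3M/4]^n$, so
$\En\ge cM^2$.

\subsection{Dimensions $n=2$ and $n\ge4$}\label{app:gen}

Take $\alpha=1$. Let $t=c_1B$ for a small constant $c_1$, and let $J\ge1$ be
least with $3^J\ge\min\{M,1/t\}$. Then $3^J\asymp L$. We check the bounds for
$F$ on $\X+3\cdot{\bf 1}$.

If $3^J\ge M$ then $\X^++3\cdot{\bf 1}$ meets no core, and lemma
\ref{lem:F}(c) applies. Otherwise $1\le3^Jt\le3$. Part (c) still applies unless
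$|y|_\infty\le3/2$ for some vertex. In that case take the axis $i$ from part
(e), and move $x_i$ away from its knot by $u\in[0,B]$. Along this segment
$\varsigma_i\partial_iF\ge c3^Ju-\eta$, and integrating gives
$\omega(F,x)\ge cB$. By part (a) and Cauchy's estimate the third derivatives of
$F$ are $O(3^J)$. Taking $u=t$ therefore gives
\[
 c-\eta\le|\nabla F(x)|+t|\nabla^{\otimes2}F(x)|+C3^Jt^2.
\]
The last term is at most $Cc_1$, so $\omega_2(F,x)\ge cB$ for small $c_1$.

Let $\chi$ be the indicator of $[-C_2M,C_2M]^n$, convolved with $\varphi$ in
each variable. Put $f_0(x)=\chi(x)F(x+3\cdot{\bf 1})$. On $\X^+$ the factor
$\chi$ causes a $C^2$ error of at most $CMe^{-cC_2^2M^2}$, which is negligible
for large $C_2$. We have $|\chi(x+\mathrm iu)|\le\chi(x)e^{|u|^2/8}$ and
$d\le CM$. So (\ref{eq:norm}) and lemma \ref{lem:F}(a) give
\begin{equation}\label{eq:cost}
 \|f_0\|^2\le C\int\chi(x)\Phi(x+3\cdot{\bf 1})^2dx
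 \le CM^n\sum_{j=0}^J3^{(2\alpha-k)j}.
\end{equation}
For $\alpha=1$ this is at most $CM^nD^+$.

Let $Z$ consist of the $x\in\X$ for which $x+3\cdot{\bf 1}$ lies at depth at
least $1$ in a cell of the type in lemma \ref{lem:F}(b). Two thirds of the
knots have level $0$, and $t_m\le w_J+Cm\le C\sqrt M+Cm$ for $m\ge0$. Hence $Z$
has volume at least $cM^n$ when $M$ is large.

\subsection{Dimension $n=3$}

Let $M$ be large. Take $\alpha=1$ and $M^{3/4}\le3^J<3M^{3/4}$, and put
$w=w_J$. Then $RM^{1/4}\le w\le CM^{1/4}$. We modify $F$ on
$\mathbb Y=[-2,M+2]^3$ in two steps, so as to remove the cores. In this
subsection ``peak'' and ``trough'' refer to knots of level $J$.

\paragraph{Step 1: ridges.}
A \emph{peak line} is a line parallel to the first axis on which $x_2$ and
$x_3$ are both peaks. Around each such line take a smooth cut-off
$u(y_2,y_3)\in[0,1]$ that is non-increasing in $|y_2|$ and in $|y_3|$, with
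derivatives bounded independently of $M$. Choose it equal to $1$ on the cross
\[
 \{|y_2|\le10,\ |y_3|\le w/2\}\cup\{|y_3|\le10,\ |y_2|\le w/2\}
\]
and supported within distance $2$ of the cross. Replace $F$ by
\[
 F_1=(1-u)F+uH,\qquad H=C_3M+x_1+b_J(x_2)+b_J(x_3),
\]
with $C_3$ so large that $H\ge F$ on $\mathbb Y$. For $i=2,3$ we have
$\varsigma_i\partial_iu\ge0$. So (\ref{eq:b1}) and lemma \ref{lem:F}(d) give
\begin{equation}\label{eq:ridge}
 \varsigma_i\partial_iF_1\ge c\min\{|y_i|,1\}-\eta\qquad(i=2,3)
\end{equation}
on the support of $u$. Where $|y_2|,|y_3|\le1$ we have $\partial_1F_1=1$. Thus
$|\nabla F_1|\ge c$ on the whole support. Treat trough lines in the same way,
with $H=-C_3M-x_1+b_J(x_2)+b_J(x_3)$.

\paragraph{Step 2: arcs.}
The remaining vertices $z\in\mathbb Y$ have one peak and one trough among
$z_2,z_3$. We describe the case in which $z_1,z_2$ are peaks and $z_3$ is a
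trough. The other cases follow by exchanging the last two axes, or by
exchanging peaks with troughs and reversing signs.

Put $\lambda_z=100(1+z_1/d)$, so that $\lambda_z+60\le w/2$. Draw an arc in the
plane $x_2=z_2$ as follows. It leaves $z$ in both directions along the third
axis, towards the two neighbouring peak lines. Each end then turns into the
positive $x_1$ direction and runs at distance $\lambda_z$ from its peak line.
The turns are copies of one smooth quarter turn, of curvature at most $1/10$
and diameter at most $50$.

The tubes of radius $4$ about all these arcs are disjoint, for the following
reasons. Arcs between the same two lines are nested, because $\lambda_z$
increases with $z_1$. Other arcs that approach the same line use different arms
of its cross. Finally, each point of a tube attached to peak lines has two
coordinates inside peak intervals, whereas each point of a tube attached to
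trough lines has two inside trough intervals.

In the tube about our arc let $\varrho$ be the distance to the arc and
${\bf n}=\nabla\varrho$. Let $\ell$ be the signed arc length from $z$ to the
nearest point of the arc, and ${\bf t}$ the unit tangent there. Then
$\partial_{\bf t}\ell\in[1/2,2]$ and
$\partial_{\bf n}\ell=\partial_{\bf t}\varrho=0$. Let $\vartheta(\varrho)$ be
$1$ for $\varrho\le2$, be $0$ for $\varrho\ge4$, and equal
$\big(1+\exp(\frac1{4-\varrho}-\frac1{\varrho-2})\big)^{-1}$ in between. Then
$-\vartheta'\ge\vartheta(1-\vartheta)$. Put
\[
 F_2=(1-\vartheta)F_1+\vartheta\,(C_4M+\ell).
\]
The core of $z$ lies in $\{\varrho\le2\}$, where $|\nabla F_2|\ge1/2$.

At every point with $2\le\varrho\le4$ we have
\begin{equation}\label{eq:alt}
 \partial_{\bf n}F_1\le-c\qquad\text{or}\qquad|\partial_{\bf t}F_1|\ge c.
\end{equation}
Along the middle segment and outside the supports of the cut-offs $u$, the
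first alternative follows from lemma \ref{lem:F}(d) with $i=1,2$. Along the
rest of that segment the second follows from (\ref{eq:ridge}). Along the turns
and the two ends $F_1=H$. There ${\bf t}$ is, up to sign, a non-negative
combination of the positive $x_1$ direction and the direction towards the peak
line. The function $H$ increases at rate at least $c$ in both directions, so
the second alternative holds.

Let $\Gamma=CM$ bound $|\nabla F_1|$ on $\mathbb Y$, and let $c_2$ be a small
constant. Choose $C_4$ so that $C_4M+\ell-F_1\ge2\Gamma/c_2$ on the part of the
tube in $\mathbb Y$. We have
\[
 \partial_{\bf t}F_2=(1-\vartheta)\partial_{\bf t}F_1
 +\vartheta\,\partial_{\bf t}\ell,\qquad
 \partial_{\bf n}F_2=(1-\vartheta)\partial_{\bf n}F_1
 +\vartheta'\cdot(C_4M+\ell-F_1).
\]
There are three cases.
\begin{itemize}
 \item If $1-\vartheta\le1/(10\Gamma)$ then $\partial_{\bf t}F_2\ge1/3$.
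 \item If $c_2\le\vartheta\le1-1/(10\Gamma)$ then
 $\partial_{\bf n}F_2\le-(1-\vartheta)\Gamma\le-1/10$.
 \item If $\vartheta\le c_2$ then (\ref{eq:alt}) holds for $F_2$, with $c/2$ in
 place of $c$.
\end{itemize}
After every arc has been treated, $|\nabla F_2|\ge c$ on $\X^+$.

\paragraph{Step 3: the norm.}
There are $O(M^{1/2})$ lines, each modified on a volume $O(Mw)$, and
$O(M^{3/4})$ tubes, each of volume $O(M)$ in $\mathbb Y$. The total volume is
$O(M^{7/4})$, and on it the derivatives of $F_2$ of each fixed order are
$O(M)$. Elsewhere $F_2=F$. By lemma \ref{lem:F}(a) and Cauchy's formula, each
fixed derivative of $F$ has mean square $O(M^{3/4})$.

Multiply $F_2$ by a smooth cut-off that is supported in $\mathbb Y$ and equals
$1$ on $\X^+$. The result $F_3$ has Sobolev norms
$\|F_3\|_{H^r}^2\le C_rM^{15/4}$ for every $r$. Put
$\Lambda=M^{\varepsilon/5}$, and let $F_4$ be $F_3$ with all frequencies of
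modulus above $\Lambda$ removed. By the Cauchy--Schwarz inequality,
\[
 \|F_3-F_4\|_{C^2}\le C_r\Lambda^{7/2-r}M^{15/8},
\]
which tends to $0$ for a suitable fixed $r$.

Finally put $f_0(x)=\Lambda F_4(x/\Lambda)$. Since
$\X^+/\Lambda\subseteq\X^+$, we have $|\nabla f_0|\ge c$ on $\X^+$. The Fourier
transform of $f_0$ is supported in the unit ball, so
$\|f_0\|^2\le C\Lambda^5M^{15/4}=CM^3D^+$. Steps 1 and 2 do not touch the cells
of lemma \ref{lem:F}(b). So we may take $Z$ to consist of the $x\in\X$ for
which $x/\Lambda$ lies at depth at least $1$ in such a cell. Its volume is at
least $cM^3$ because $w=o(M/\Lambda)$.\hfill$\square$

\section{Proof of Theorems \ref{th:search} and \ref{th:prior}}\label{app:cons}

\paragraph{Theorem \ref{th:search}(a).}
For $z\in Z$ put
\[
 f_z(x)=f_0(x)-\nabla f_0(z)\cdot(x-z)\,e^{-|x-z|^2/2}.
\]
Then $\|f_z-f_0\|\le C$ and $\nabla f_z(z)=0$, so
$\omega(f_z,z)\le CB^2\le B/4$. For a large constant $C_5$ we also have
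$\omega(f_z,x)>B/2$ whenever $x\in\X$ and $|x-z|\ge C_5$. Multiply all these
functions by $2A/B$. Each $f_z$ now has norm at most $G$ and is
$(A/2,B)$-stable at $z$, and its $(A,B)$-stable points in $\X$ lie within $C_5$
of $z$.

Choose $N\ge cM^n$ points of $Z$ at mutual distances at least $3C_5$. For large
$M$ we have $N\ge3$. Over these points,
$\sum_z(f_z(x)-f_0(x))^2\le CA^2/B^2$ for every $x\in\R^n$. Let $P_z$ and $P_0$
be the laws of a run of the algorithm on $f_z$ and $f_0$. By the chain rule,
\[
 \sum_z{\rm KL}(P_0\|P_z)
 =\frac1{2\sigma^2}\Ex_0\sum_{t=1}^T\sum_z(f_z(x_t)-f_0(x_t))^2
 \le\frac{CTA^2}{\sigma^2B^2}.
\]
The events that the output lies within $C_5$ of $z$ are disjoint, and each has
$P_z$-probability at least $2/3$. Averaging Pinsker's inequality over $z$ gives
$\frac23\le\frac1N+\sqrt{CTA^2/(N\sigma^2B^2)}$, and the claim follows.

\paragraph{Theorem \ref{th:search}(b).}
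For each unit cube $Q\subseteq\X$, interpolate $f$ on the concentric cube of
side $3$, at the tensor Chebyshev nodes of degree
$q=\lceil C\log(M+GB/A)\rceil$. On that cube a Taylor polynomial of degree $q$
approximates $f$ in $C^1$ to within $CGq(3/4)^q$. By the bound on the Lebesgue
constant and Markov's polynomial inequality, errors of size $e$ at the nodes
change the gradient of the interpolant by at most $q^Ce$.

Average $\lceil C\sigma^2B^2A^{-2}q^C\rceil$ evaluations at each node. With
probability at least $2/3$ the gradient is then recovered to within $A/(4B)$ on
all the cubes at once. So $\omega(f,\cdot)$ is known to within $A/4$ on $\X$,
and a minimiser of the estimate is $(A,B)$-stable.

\paragraph{Theorem \ref{th:search}(c).}
By (\ref{eq:W}) and (\ref{eq:Sigma}), $\int_\X\omega(f,x)^2dx\le CB^2G^2$.
Apply Markov's inequality.

\paragraph{Theorem \ref{th:prior}(a).}
The lower bound on $-\log\Pr$ follows from (\ref{eq:hegde}). For the upper
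bound take $\alpha=1/4$ and $M\le3^J<3M$, and put
$h(x)=\chi(x)F(x+3\cdot{\bf 1})$ as in appendix \ref{app:gen}. Since
$2\alpha<k$, (\ref{eq:cost}) gives $\|h\|^2\le CM^n$.

For a unit cube $Q\subseteq\X$ let $v_Q$ be the largest level of a knot of a
cell that meets $Q+3\cdot{\bf 1}$. No core meets this translate. So lemma
\ref{lem:F}(c) gives $|\nabla h|\ge2t_Q$ on $Q$, where $t_Q=c3^{-v_Q}$. The
fraction of cubes with $v_Q=j$ is at most $C3^{-j}w_j\le C3^{-j/2}$.

Next, for $0<t\le1$ and any unit cube $Q$,
\begin{equation}\label{eq:small}
 \Pr\big(\sup\nolimits_Q|\nabla f|\le t\big)\ge\exp(-C\log^{n+1}(2/t)).
\end{equation}
By stationarity it suffices to take $Q=[0,1]^n$. There the gradient of
$e^{-|x|^2/2}x^\nu/\sqrt{\nu!}$ is at most $C4^{-|\nu|}$, where $|\nu|$ is the
total degree. So it is enough that $|g_\nu|\le ct2^{|\nu|}$ for all $\nu$. Only
$O(\log^n(2/t))$ of these thresholds are below $1$, and each of those
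conditions has probability at least $ct$. The remaining conditions have joint
probability at least $\exp(-C\log^n(2/t))$. This proves (\ref{eq:small}).

Let $S$ be the set of paths with $\sup_Q|\nabla f|\le t_Q$ for every
$Q\subseteq\X$. No path in $h+S$ has a critical point in $\X$. The shift and
correlation inequalities give
\[
 -\log\Pr(f\in h+S)\le\tfrac12\|h\|^2+C\sum_{Q\subseteq\X}(1+v_Q)^{n+1}
 \le CM^n.
\]

\paragraph{Theorem \ref{th:prior}(b).}
The seminorm $N(f)=(\sum_{Q\subseteq\X}W_Q^2)^{1/2}$ satisfies (\ref{eq:W}).
The series for $f$ shows that $\Ex W_Q^2<\infty$, so $\Ex N(f)\le CM^{n/2}$ by
stationarity. By (\ref{eq:goal}), a path with no stable point has
$N(f)\ge c(A/B)\sqrt{M^nD^-}$. Since $A\ge CB$, concentration gives the first
inequality.

For the second, let $S$ be the set of paths with $|\nabla f|\le1$ on $\X^+$. By
(\ref{eq:small}) and the correlation inequality, $\Pr(f\in S)\ge e^{-CM^n}$.
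With $f_0$ from theorem \ref{th:example}, every path in $(A/B+2)f_0+S$ has
$\omega\ge A+B$ throughout $\X$. The shift inequality completes the
proof.\hfill$\square$

\end{document}
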